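# Exact Consequence Finding in a Peer-to-Peer Setting: Nearly Optimal Communication on Every Connected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The DeCA algorithm of Adjiman, Chatalic, Goasdoué, Rousset and Simon computes the consequences of a query in a network of propositional theories. It is complete under a condition on the labels of the acquaintance graph, but it may return redundant clauses and may send exponentially many messages on very simple networks. We give an anytime algorithm that returns exactly the proper prime implicates in the target language, each once, on every connected static network.

We also determine, for each such network, the worst-case communication that the task requires when local computation is free. Let $\lambda$ be the maximum, over pairs of peers, of the least number of variables separating the pair, and let $N=2^\lambda$. After a set-up that gathers vocabularies but no clauses, our algorithm sends $O(N2^N)$ bits of summaries over each link of an overlay tree. Each answer then costs a number of bits polynomial in $N$ and in the numbers of peers and variables. Conversely, on every connected network, once $O(N)$ private variables are added, some theories force every sound and complete algorithm to send $\Omega(2^N/\sqrt N)$ bits before its first answer. Counting the answers costs $3^N$ bits, up to factors polynomial in the same quantities. As an application, the answers for a theory of treewidth $k$ can be listed with delay singly exponential in $k$, after a doubly exponential preprocessing.

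## 1. Introduction

A peer-to-peer inference system is a network of propositional theories whose vocabularies overlap. A user submits a clause to one peer and wants its consequences with respect to all the theories, expressed over designated target variables. No peer holds the whole theory, so the consequences must be assembled by exchanging messages.

Adjiman, Chatalic, Goasdoué, Rousset, and Simon (2006) introduced this problem together with the DeCA algorithm. Their main theorem states that DeCA finds all the proper prime implicates in the target language under a *path condition*: any two peers that use a variable must be joined by a path of acquaintances sharing it. The theorem leaves three matters open. Its condition is only sufficient. The output may contain clauses that are repeated, subsumed, or true independently of the query. Finally, the traffic is assessed only by experiments. Other complete algorithms have since been proposed (Inoue, Bourgne, & Okamoto, 2011; Bourgne, Inoue, & Maudet, 2012), but to our knowledge the amount of communication that the problem requires has not been determined.

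Our first contribution is an anytime algorithm that is *exact* on every connected network: it returns each proper prime implicate in the target language once, returns nothing else, and announces termination. It yields a necessary and sufficient condition for the existence of a sound and complete algorithm. Weakening the path condition is the easy part, since peers can compare the names of their variables. The difficulty is to decide primality, properness and termination with an amount of traffic between answers that does not depend on the number of clauses.

Our second contribution is to show that this traffic is nearly optimal in the worst case on *each* connected network, cyclic or not. The cost is governed by the largest minimum cut $\lambda$ between two peers, measured in variables. With $N=2^\lambda$ and $t\ge1$ target variables, the leading terms are as follows.

| Task | Bits that suffice per overlay link | Bits needed in total |
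|---|---|---|
| Finding one answer | $O(2^N/\sqrt N)$ | $\Omega(2^N/\sqrt N)$ |
| Listing the answers | $O(N2^N)$, sent once | $\Omega(2^N/\sqrt N)$ |
| Counting the answers | $O(t\,3^N)$ | $\Omega(3^N/N)$ |

The upper bounds omit a set-up cost and a cost per answer, both polynomial in $N$ and in the numbers of peers and variables. The lower bounds allow two peers to have $O(N)$ additional private variables. They apply to randomized algorithms with arbitrary messages, and use no complexity assumption. Local computation is not charged in this table.

The last contribution concerns computation time. For a theory of treewidth $k$, our counting method takes time $2^{O(2^k)}$ times a polynomial and then gives direct access to each answer. Under the Exponential Time Hypothesis (ETH), the double exponential cannot be avoided.

Section 2 fixes the setting. Section 3 presents the algorithms and their properties, and Section 4 applies them to bounded treewidth. Section 5 proves the lower bounds. Sections 6 and 7 discuss earlier work and what remains open.

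## 2. Consequence Finding and Its Cost in a Network of Peers

### 2.1 Syntax and Semantics

**Definition 1 (P2PIS)** *A peer-to-peer inference system (P2PIS) consists of $n$ peers and an acquaintance graph. Each peer $u$ has a vocabulary $V_u$, a set $T_u$ of clauses over $V_u$, and a set of target variables in $V_u$. An edge of the graph joins two peers $u,v$ and is labelled by a variable of $V_u\cap V_v$.*

The semantics is that of the propositional theory $T=\bigcup_u T_u$. A variable is a *target* if some peer declares it so, and *private* if it belongs to only one vocabulary. We write $t$ for the number of target variables and $s$ for the total number of peers and variables. Names take $O(\log s)$ bits.

Messages travel only between acquaintances, reliably and asynchronously. They include the names of their sender and receiver. A peer acts only when it receives a message or the query. As in the analysis of DeCA, the system does not change during a run.

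### 2.2 The Consequence Finding Problem

A clause $q$ over $V_r$ is submitted to a peer $r$. A clause $m$ is an *implicate* if $T\wedge q\models m$. It is *prime* if no strictly stronger clause is an implicate, and *proper* if $T\not\models m$. The goal is to return at $r$ the proper prime implicates over the target variables.

It is convenient to negate these clauses. A *term* is a set of target literals without a complementary pair, read as a conjunction. A proper implicate is not a tautology, and between non-tautological clauses entailment is inclusion. The required clauses are therefore the negations of the following terms.

**Definition 2 (Answer)** *A term $\alpha$ is an answer if:*

- *(A1) $T\wedge q\wedge\alpha$ is unsatisfiable;*
- *(A2) $T\wedge q\wedge(\alpha\setminus l)$ is satisfiable for every $l\in\alpha$;*
- *(A3) $T\wedge\alpha$ is satisfiable.*

Returning an answer means returning its negation. An algorithm is *sound* if it returns only implicates over the target variables, and *complete* if it returns every answer. These are the guarantees proved for DeCA. It is *exact* if it returns every answer once and nothing else.

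**Definition 3 (Cut width)** *For a set $X$ of peers, let $f(X)$ be the number of variables that belong both to a vocabulary in $X$ and to a vocabulary outside $X$. For $u\ne v$, let $\kappa(u,v)$ be the minimum of $f(X)$ over the sets with $u\in X$ and $v\notin X$. The pairwise cut width of the system is $\lambda=\max_{u\neq v}\kappa(u,v)$.*

We put $\lambda=0$ if $n=1$. Taking $X=\{u\}$ shows that $\lambda$ is at most the largest number of non-private variables of a peer, whatever the size and topology of the network.

### 2.3 Examples

Let $T_r=\{\neg q\vee x,\ y\}$ and $T_u=\{\neg x\vee\neg y\}$, with one edge, labelled $x$, and no target variable. The empty clause $\square$ is a proper prime implicate of the query $q$. The path condition fails for $y$, and DeCA misses $\square$: peer $u$ derives $\neg y$ and discards it. The graph is connected, so our algorithm applies.

Now consider a path of peers $A_1,B_1,\dots,A_k,B_k$ with
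$$T_{A_i}=\{\neg x_{i-1}\vee a_i\vee b_i\},\qquad T_{B_i}=\{\neg a_i\vee x_i,\ \neg b_i\vee x_i\}.$$
All common variables are shared, the only target is $x_k$, and the query $x_0$ is submitted to $A_1$. In DeCA, $A_i$ splits $a_i\vee b_i$ and must hear from both branches before returning a consequence. Each branch solicits $A_{i+1}$ with its own history. Hence $2^k$ messages reach $B_k$ before the clause $x_k$ is returned.

Here $\lambda=2$, and the peers beyond the edge labelled $x_i$ can affect the others in only two ways. If $\neg x_k$ is assumed, they force $x_i$ to be false. Otherwise they allow both values. Our algorithm transmits such a list of possible effects once. With the path as its tree, it uses $O(k\log k)$ bits after the set-up.

## 3. Distributed Algorithms for Exact Consequence Finding

Section 3.1 describes recursively the effect of a term on the rest of the network. Section 3.2 uses this description to list the answers, and Section 3.3 to count them. Except in Theorem 2, the acquaintance graph is assumed connected.

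### 3.1 Recursive Description over an Overlay Tree

An *overlay tree* is any tree on the peers, rooted at $r$. Its edges are called *links*. A message on a link is relayed along at most $n-1$ acquaintance edges. Each target variable is assigned an *owner* among the peers that have it in their vocabulary. We use the following notation.

- ${\downarrow}u$ is the subtree rooted at $u$, and $c_1,\dots,c_d$ are the children of $u$.
- $S_u$ is the set of variables counted by $f({\downarrow}u)$, and $\Omega_u$ is the set of their assignments. At the root, $\Omega_r=\{\varepsilon\}$ contains only the empty assignment.
- The *width* of the tree is $w=\max_u|S_u|$, and $N=2^w$.
- A subset of $\Omega_u$ is also read as a formula over $S_u$. For a formula $F$, $\pi_u(F)$ is the set of $\sigma\in\Omega_u$ such that $F\wedge\sigma$ is satisfiable.
- A term is *local*, *inner* or *outer* at $u$ if its variables are owned by $u$, within ${\downarrow}u$, or outside ${\downarrow}u$, respectively. The *trace* of a term at $u$ is its inner part.
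- $\Phi_r=T_r\wedge q$, and $\Phi_u=T_u$ for $u\ne r$.

In a *set-up* phase, one peer gathers the vocabularies, target declarations and acquaintance lists along a spanning tree. It chooses the overlay tree and the owners. It then tells each peer its links, their routes and sets $S_u$, and the variables that it owns. This takes $s^{O(1)}$ bits and involves no clause.

For an inner term $\beta$ and an outer term $\gamma$ at $u$, define
$$U_u(\beta)=\pi_u\Big(\beta\wedge\bigwedge_{v\in{\downarrow}u}\Phi_v\Big),$$
$$D_u(\gamma)=\pi_u\Big(\gamma\wedge\bigwedge_{v\notin{\downarrow}u}\Phi_v\Big),\qquad E_u(\gamma)=\pi_u\Big(\gamma\wedge\bigwedge_{v\notin{\downarrow}u}T_v\Big).$$
Thus $D_u$ and $E_u$ describe the outside of the subtree with and without the query.

Given a local term $a$, a tuple $\vec U=(U_1,\dots,U_d)$ with $U_i\subseteq\Omega_{c_i}$, a set $D\subseteq\Omega_u$ and $F\in\{\Phi_u,T_u\}$, peer $u$ can compute
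$$\mathrm{up}(a,\vec U)=\pi_u\Big(\Phi_u\wedge a\wedge\bigwedge_jU_j\Big),$$
$$\mathrm{down}_i(F,a,D,\vec U)=\pi_{c_i}\Big(F\wedge a\wedge D\wedge\bigwedge_{j\ne i}U_j\Big).$$
Both operators distribute over unions in every set on which they depend. Note that $\mathrm{down}_i$ does not depend on $U_i$. The next proposition is the usual propagation on a join tree.

**Proposition 1** *Let $\beta=a\cup\beta_1\cup\dots\cup\beta_d$, where $a$ is local at $u$ and $\beta_i$ is inner at $c_i$. Let $\gamma$ be outer at $u$. Put $U_i=U_{c_i}(\beta_i)$ and $\gamma_i=(\beta\cup\gamma)\setminus\beta_i$.*

*(a) $U_u(\beta)=\mathrm{up}(a,\vec U)$.*

*(b) $D_{c_i}(\gamma_i)=\mathrm{down}_i(\Phi_u,a,D_u(\gamma),\vec U)$ and $E_{c_i}(\gamma_i)=\mathrm{down}_i(T_u,a,E_u(\gamma),\vec U)$.*

*(c) $\beta\cup\gamma$ satisfies (A1) iff $U_u(\beta)\cap D_u(\gamma)=\emptyset$. If $u\ne r$, it satisfies (A3) iff $U_u(\beta)\cap E_u(\gamma)\neq\emptyset$. If $u=r$, it satisfies (A3) iff $T_r\wedge a\wedge\bigwedge_iU_i$ is satisfiable.*

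*(d) For arbitrary $a,D,\vec U$ and every $i$, the set $\mathrm{up}(a,\vec U)$ meets $D$ iff $U_i$ meets $\mathrm{down}_i(\Phi_u,a,D,\vec U)$.*

Proof: Suppose that the variables common to two formulas $F$ and $G$ lie in a set $S$. Models of $F$ and $G$ that agree on $S$ can be combined. So replacing $F$ by its projection on $S$ preserves the satisfiability status of $F\wedge G$.

Group the theories and owned literals into blocks: one for $u$, one for each ${\downarrow}c_j$, and one for the outside of ${\downarrow}u$. Consider a variable of the block ${\downarrow}c_j$ that also occurs in another block, in $S_u$, or in $S_{c_i}$ with $i\ne j$. Some peer outside ${\downarrow}c_j$ has this variable, so it lies in $S_{c_j}$. Similarly, a variable of the outside block that occurs in another block or in some $S_{c_i}$ lies in $S_u$. In each satisfiability test involved in (a), (b) and (c), these blocks can therefore be replaced one at a time by their projections. For the intersections in (c), treat ${\downarrow}u$ as one block.

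Both sides of (d) say that $\Phi_u\wedge a\wedge D\wedge\bigwedge_jU_j$ is satisfiable. □

### 3.2 Message-based Listing Algorithm

The algorithm first computes, for each $u\ne r$, the *summaries*
$$\mathcal U_u=\{U_u(\beta):\beta\text{ inner}\},\qquad \mathcal C_u=\{(D_u(\gamma),\sigma):\gamma\text{ outer},\ \sigma\in E_u(\gamma)\}.$$
The elements of $\mathcal C_u$ are called *contexts*. A context records just one element of $E_u(\gamma)$, because one witness suffices for (A3).

**Algorithm 1:** Computing the summaries

1. On receiving the summaries of its children, a peer $u\ne r$ sends to its parent the family of all $\mathrm{up}(a,\vec U)$, where $a$ is local and $U_j\in\mathcal U_{c_j}$.
2. On receiving the summaries of its children, the root sets $\mathcal C_r=\{(\Omega_r,\varepsilon)\}$.
3. On obtaining $\mathcal C_u$, peer $u$ sends to each child $c_i$ the family of all pairs
$$\big(\mathrm{down}_i(\Phi_u,a,D,\vec U),\ \sigma'\big),$$
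where $(D,\sigma)\in\mathcal C_u$, $a$ is local, $U_j\in\mathcal U_{c_j}$ for $j\ne i$, and $\sigma'\in\mathrm{down}_i(T_u,a,\{\sigma\},\vec U)$.

By induction from the leaves and Proposition 1(a), step 1 computes $\mathcal U_u$. By induction from the root, Proposition 1(b) and distributivity, step 3 computes $\mathcal C_{c_i}$.

Each peer remembers one choice producing each element that it sends. Any element can then be *realized*. To realize $U\in\mathcal U_u$, peer $u$ adopts the remembered local term $a$ and asks each $c_j$ to realize $U_j$. To realize a context of $c_i$, its parent $u$ adopts the remembered $a$, asks each $c_j$ with $j\ne i$ to realize $U_j$, and, unless $u=r$, asks its own parent to realize $(D,\sigma)$. By the same inductions, the adopted local terms together form an inner or outer term that yields the requested element. This takes at most one request and one acknowledgement per link.

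**Definition 4 (Admissible term)** *For $u\ne r$, an inner term $\beta$ is admissible at $u$ if some context $(D,\sigma)\in\mathcal C_u$ satisfies*
$$U_u(\beta)\cap D=\emptyset,\qquad \sigma\in U_u(\beta),\qquad U_u(\beta\setminus l)\cap D\ne\emptyset\ \text{ for all }l\in\beta.$$
*Such a context certifies $\beta$. At $r$, the admissible terms are the answers.*

The *profile* of $\beta$ at $u$ consists of $\beta$, the set $U_u(\beta)$, and the sets $U_u(\beta\setminus l)$ for $l\in\beta$. Suppose that $u$ knows the profiles of $\beta_1,\dots,\beta_d$ at its children. By Proposition 1, it can compute the profile of $a\cup\beta_1\cup\dots\cup\beta_d$ and test admissibility without communication. This also holds at the root.

Let $K_u$ be the set of traces at $u$ of the answers returned so far. It is initially empty, and is stored with its profiles at $u$ and at the parent of $u$. A *candidate* at $u$ is an admissible term $a\cup\beta_1\cup\dots\cup\beta_d\notin K_u$, with $a$ local and $\beta_i\in K_{c_i}$ for all $i$.

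**Algorithm 2:** Listing the answers

Run Algorithm 1, then repeat the following round.

1. A token traverses the tree until it finds a peer $u$ with a candidate $\beta$. If there is none, $r$ notifies the user of termination.
2. Peer $u$ distributes the literals of $\beta$ to their owners. If $u\ne r$, it also has a context certifying $\beta$ realized. The root collects the resulting term $\alpha$.
3. For each literal $l$ of $\alpha$ in turn, the root broadcasts $l$, and the peers test (A1) for $\alpha\setminus l$ by one upward pass of Proposition 1(a). If (A1) holds, $l$ is deleted from $\alpha$.
4. An upward pass computes the profiles of the traces of $\alpha$ and updates the sets $K_v$. The root returns $\alpha$.

**Theorem 1** *On every connected P2PIS, with any overlay tree, Algorithm 2 is exact and notifies termination. Every round but the last returns a new answer.*

Proof: **Rounds.** Suppose that a round finds a candidate $\beta$ at $u$. If $u=r$, then $\beta$ is an answer outside $K_r$, and step 3 deletes nothing.

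Otherwise, by Lemma 1(ii) below, the term built in step 2 satisfies (A1). Step 3 produces a minimal subterm satisfying (A1), since a literal that cannot be deleted from a term cannot be deleted from any of its subterms. By Lemma 1(ii) again, the result is an answer with trace $\beta$ at $u$. Since $\beta\notin K_u$, it is new.

**Termination.** There are finitely many answers, so some round finds no candidate.

**Completeness.** Consider that round. We show by induction from the leaves that each $K_u$ contains the trace of every answer. Let $\beta=a\cup\beta_1\cup\dots\cup\beta_d$ be such a trace. By induction, $\beta_i\in K_{c_i}$ for all $i$. The term $\beta$ is admissible, by Lemma 1(i) if $u\neq r$ and by definition if $u=r$. It is not a candidate, so $\beta\in K_u$. At the root, this says that all answers have been returned. □

**Lemma 1** *Let $u\ne r$.*

*(i) The trace at $u$ of every answer is admissible.*

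*(ii) Suppose that $(D,\sigma)$ certifies $\beta$, and let $\gamma$ be an outer term with $D_u(\gamma)=D$ and $\sigma\in E_u(\gamma)$. Then $\beta\cup\gamma$ satisfies (A1), and each of its minimal subterms satisfying (A1) is an answer with trace $\beta$.*

Proof: (i) Write the answer as $\beta\cup\gamma$, with $\beta$ inner and $\gamma$ outer. By (A3) and Proposition 1(c), there is $\sigma\in U_u(\beta)\cap E_u(\gamma)$. By (A1), (A2) and Proposition 1(c), the context $(D_u(\gamma),\sigma)$ certifies $\beta$.

(ii) By Proposition 1(c), $\beta\cup\gamma$ satisfies (A1) and (A3), while $(\beta\setminus l)\cup\gamma$ violates (A1) for each $l\in\beta$. Every subterm satisfying (A1) therefore contains $\beta$. A minimal one satisfies (A2), and it inherits (A3) from $\beta\cup\gamma$. □

We can now replace the path condition by one that is necessary and sufficient. Call the connected component $X$ of $r$ *closed* if $f(X)=0$. This holds whenever the graph is connected, and also whenever the path condition holds.

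**Theorem 2** *Fix the vocabularies, the acquaintance graph and $r$. There is an algorithm that is sound and complete for all theories and all queries at $r$ iff the component of $r$ is closed. In that case Algorithm 2, run within the component, is such an algorithm. It is exact if the theories outside the component are jointly satisfiable.*

Proof: Suppose that the component is closed. Then $T=T'\wedge T''$ over disjoint vocabularies, where $T'$ is the theory of the component. If $T''$ is unsatisfiable, there is no answer and every clause is an implicate, so the algorithm is sound and complete. Otherwise split a term accordingly as $\alpha'\cup\alpha''$. If it is an answer, (A3) makes $T''\wedge\alpha''$ satisfiable. Hence $\alpha'$ alone satisfies (A1), and $\alpha''=\emptyset$ by (A2). For terms with $\alpha''=\emptyset$, conditions (A1)–(A3) are the same for $T$ and $T'$. Theorem 1 applies.

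Conversely, let $x\in V_u\cap V_v$, with $u$ in the component and $v$ outside it. Take a path $r=u_0,\dots,u_k=u$ with labels $x_1,\dots,x_k$, and put $x_{k+1}=x$. Give $u_i$ the clause $\neg x_i\vee x_{i+1}$ for $1\le i\le k$, leave the other theories empty, and submit $x_1$. Then $\square$ is not an implicate. If we add $\neg x$ to $T_v$, then $\square$ becomes a proper prime implicate. No peer of the component can distinguish the two systems. □

The next theorem bounds the traffic. For part (c) we use the following result: the number of union-closed families of subsets of an $N$-element set is $2^{O(2^N/\sqrt N)}$ (Alekseev, 1989; Burosch, Demetrovics, Katona, Kleitman, & Sapozhenko, 1991).

**Theorem 3** *On every connected P2PIS, the set-up can choose an overlay tree of width at most $\lambda$. With $N=2^\lambda$, the following bounds then hold on each link.*

*(a) Algorithm 1 sends $O(N2^N+\log s)$ bits.*

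*(b) Each round of Algorithm 2 sends $O((t+1)(N+\log s))$ bits.*

*(c) One answer can be found, or the absence of answers established, with $O(2^N/\sqrt N+(t+1)(N+\log s))$ bits.*

*The total traffic, relaying included, is at most $n^2$ times these bounds. For any other overlay tree, the bounds hold with its width in place of $\lambda$.*

Proof: The tree is given by Lemma 2 below, with $R=Q$ the set of all peers. There are $n-1$ links, each relayed over at most $n-1$ edges.

(a) The characteristic vectors of $\mathcal U_u$ and $\mathcal C_u$ have at most $2^N$ and $N2^N$ bits.

(b) In a round, a link carries $O(1)$ terms, $O(t+1)$ subsets of $\Omega_u$, and $O(t+1)$ names and control fields.

(c) Let $\langle\mathcal F\rangle$ be the family of all unions of members of $\mathcal F$, including the empty union. Call a member of $\langle\mathcal F\rangle$ *irreducible* if it is not a union of strictly smaller members. Irreducible members belong to $\mathcal F$, and every member is a union of irreducible ones.

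Each peer $u\ne r$ sends $\langle\mathcal U_u\rangle$ to its parent, encoded by its index among the union-closed families. This takes $O(2^N/\sqrt N)$ bits. To compute it, $u$ forms the family $\mathcal G_u$ of all $\mathrm{up}(a,\vec U)$ with each $U_i$ irreducible in $\langle\mathcal U_{c_i}\rangle$. We have $\mathcal G_u\subseteq\mathcal U_u$, and distributivity gives $\langle\mathcal G_u\rangle=\langle\mathcal U_u\rangle$. In particular, the irreducible members lie in $\mathcal G_u$ and can be realized recursively.

The root looks for a local term $a$ and irreducible sets $U_i$ such that $T_r\wedge a\wedge\bigwedge_iU_i$ is satisfiable but becomes unsatisfiable when $q$ is added. If an answer exists, it supplies sets $U_i\in\mathcal U_{c_i}$ with these two properties. Fix a model of the satisfiable conjunction, and replace each $U_i$ by an irreducible subset containing the restriction of that model. Both properties are preserved, so the search succeeds.

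Conversely, realizing any successful choice gives a term satisfying (A1) and (A3). Step 3 of Algorithm 2 reduces it to an answer, within the cost in (b). □

The following lemma is a weak form of the theorem of Gomory and Hu (1961), for the cut function $f$. We include the classical uncrossing proof.

**Lemma 2** *Let $Q$ be a set of peers and $\emptyset\ne R\subseteq Q$. Suppose that $\kappa(u,v)\le\lambda$ for all distinct $u,v\in R$. There are a tree on $R$ and a map $\rho:Q\to R$ fixing $R$ such that $f(\rho^{-1}(Z))\le\lambda$ whenever $Z$ is one side of a tree edge.*

Proof: With $V(X)=\bigcup_{u\in X}V_u$, we have $f(X)=|V(X)|+|V(Q\setminus X)|-|V(Q)|$. Hence $f$ is symmetric and submodular.

We use induction on $|R|$, the case $|R|=1$ being trivial. Choose distinct $u,v\in R$ and a set $X$ attaining $\kappa(u,v)$, with $u\in X$. Form $Q_1$ by merging $Q\setminus X$ into one peer $o_1$ with vocabulary $V(Q\setminus X)$. Form $Q_2$ by merging $X$ into $o_2$ in the same way. Expanding a merged peer does not change the size of a cut.

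Let $y,y'\in R\cap X$ be distinct, and let $Y\subseteq Q$ separate them with $f(Y)\le\lambda$. Complementing $Y$ if necessary, assume $v\notin Y$. Then $X\cup Y$ separates $u$ from $v$, so $f(X\cup Y)\ge f(X)$. Submodularity gives $f(X\cap Y)\le f(Y)$, and $X\cap Y$ separates $y$ from $y'$ in $Q_1$. Thus $(Q_1,R\cap X)$ satisfies the hypothesis. By symmetry, so does $(Q_2,R\setminus X)$.

Induction gives two trees and maps $\rho_1,\rho_2$. Join $\rho_1(o_1)$ to $\rho_2(o_2)$, and let $\rho$ equal $\rho_1$ on $X$ and $\rho_2$ elsewhere. The new edge has the cut $X$. Every other edge keeps its cut, with the merged peer expanded. □

### 3.3 Message-based Counting Algorithm

Algorithm 2 stores the traces of past answers. A larger summary avoids this and also gives the number of answers.

A direct dynamic program would classify an inner term $\beta$ by the whole family $\{U_u(\beta\setminus l):l\in\beta\}$, giving a table triply exponential in $w$. We instead index the table by the effect $D$ of the outside. For disjoint $U,D\subseteq\Omega_u$ and $u\neq r$, let
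$$\mathcal B_u(U,D)=\{\beta\text{ inner}: U_u(\beta)=U\text{ and }U_u(\beta\setminus l)\cap D\ne\emptyset\text{ for all }l\in\beta\}.$$

A *configuration* for $(U,D)$ at $u$ is a tuple $(a,\vec U)$ such that $\mathrm{up}(a,\vec U)=U$ and $\mathrm{up}(a\setminus l,\vec U)$ meets $D$ for every $l\in a$. It determines the sets $D_i=\mathrm{down}_i(\Phi_u,a,D,\vec U)$. By Proposition 1(d), $U_i\cap D_i=\emptyset$.

**Algorithm 3:** Counting the answers

1. On receiving the tables of its children, a peer $u\ne r$ sends to its parent, for all disjoint $U,D\subseteq\Omega_u$, the number
$$b_u(U,D)=\sum_{\text{configurations }(a,\vec U)}\ \prod_{i=1}^d b_{c_i}(U_i,D_i).$$
2. The root returns the same sum for $(U,D)=(\emptyset,\Omega_r)$, restricted to the configurations for which $T_r\wedge a\wedge\bigwedge_iU_i$ is satisfiable.

**Theorem 4** *On an overlay tree of width $w$, with $N=2^w$, Algorithm 3 returns the number of answers and sends $O((t+1)3^N+\log s)$ bits per link. Afterwards, for any $j$, the $j$-th answer in a fixed order can be obtained with $O(N+(t+1)\log s)$ bits per link, without storing earlier answers.*

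Proof: Fix disjoint $U,D$ and an inner term $\beta=a\cup\beta_1\cup\dots\cup\beta_d$. Put $U_i=U_{c_i}(\beta_i)$. By Proposition 1(a), $(a,\vec U)$ is a configuration iff $U_u(\beta)=U$ and $U_u(\beta\setminus l)$ meets $D$ for all $l\in a$.

For $l\in\beta_i$, deleting $l$ changes only the $i$-th entry of $\vec U$, on which $D_i$ does not depend. Proposition 1(a) and (d) therefore give
$$U_u(\beta\setminus l)\cap D\ne\emptyset\iff U_{c_i}(\beta_i\setminus l)\cap D_i\ne\emptyset.$$
Since $\beta$ determines $(a,\vec U)$, we obtain the disjoint union
$$\mathcal B_u(U,D)=\bigsqcup_{\text{configurations }(a,\vec U)}\{a\}\times\mathcal B_{c_1}(U_1,D_1)\times\dots\times\mathcal B_{c_d}(U_d,D_d).$$
By induction, $b_u(U,D)=|\mathcal B_u(U,D)|$. At the root, the same decomposition for $(\emptyset,\Omega_r)$ describes the terms satisfying (A1) and (A2). By Proposition 1(c), the restriction in step 2 imposes (A3).

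A table has at most $3^N$ entries, each at most $3^t$. This gives the first bound.

For the second, order the configurations, and order each product lexicographically. Given $(U,D)$ and a rank, a peer finds the configuration containing that rank. It writes the remainder in mixed radix with bases $b_{c_i}(U_i,D_i)$, and sends to $c_i$ the pair $(U_i,D_i)$ and the $i$-th digit. The local terms are then collected upwards. □

By Lemma 2, we may again take $w\le\lambda$.

## 4. Application to Theories of Bounded Treewidth

The bounds above do not limit local computation, and a small $\lambda$ alone cannot do so. Give each clause $C$ of a 3-CNF formula to its own peer, in the form $\neg q\vee C$ with $q$ a fresh variable. Then $\lambda\le4$, and $\square$ is a proper prime implicate of $q$ iff the formula is unsatisfiable.

Algorithm 3 does become efficient when vocabularies, width and degree are all small. Recall that the primal graph of a theory joins two variables when they occur in a common clause.

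**Corollary 1** *Consider a clausal theory $T$ of primal treewidth $k$, any query clause $q$ and any set of target variables, with total size $L$. The answers can be counted in time $2^{O(2^k)}L^{O(1)}$. After this preprocessing, the answer of any given rank can be computed in time $2^{O(k)}L^{O(1)}$ on a random access machine. Under ETH, even the existence of an answer cannot be decided in time $2^{2^{o(k)}}L^{O(1)}$.*

Proof: Compute a rooted tree decomposition of width $k$ with at most two children per node. This takes time $2^{O(k^3)}L^{O(1)}$ (Bodlaender, 1996). Treat its nodes as peers, and assign each clause of $T$ and each literal of $q$ to a node whose bag contains its variables.

At each node $u$, add a fresh non-target variable $z_u$, with clauses defining it as the disjunction of the literals of $q$ assigned to $u$ and the variables $z_c$ of the children. Every assignment extends uniquely to these variables, and $z_r$ takes the value of $q$. The query $z_r$ thus has the same answers as $q$.

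The overlay tree has width at most $k+2$, so $N\le2^{k+2}$. Each node examines at most $3^N\cdot3^{k+1}\cdot2^{2N}$ tuples $(U,D,a,\vec U)$, and each satisfiability test involves at most $k+4$ variables. This gives the counting bound. If the partial sums are stored, the configuration containing a given rank is found by binary search in $O(N)$ steps. This gives the second bound.

Lampis and Mitsou (2017) show that, under ETH, the truth of $\forall X\exists Y\,F$, with $F$ a CNF formula of primal treewidth $k$, cannot be decided in time $2^{2^{o(k)}}|F|^{O(1)}$. Take $T=\{\neg q\vee C:C\in F\}$, with $q$ fresh and targets $X$. Its treewidth is at most $k+1$, and (A3) always holds. An answer exists iff the quantified formula is false. □

When $q$ is the negation of a conjunction of observations, the answers are the subset-minimal abductive explanations. Explanations made of positive hypotheses only are obtained by restricting Algorithm 3 to positive local terms.

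## 5. Analysis of the Necessary Communication

A *network* is a set of peers with their vocabularies and acquaintance graph. Throughout this section we fix an arbitrary connected network with $n\ge2$ and put $N=2^\lambda$. An *instance* over it is obtained by adding private variables and choosing the theories, the targets and the query. Adding private variables affects neither $\lambda$ nor the path condition. Algorithms may know the network in advance, and their cost is taken in the worst case over delivery orders.

We reduce from set disjointness. Alice and Bob hold subsets $\mathcal X,\mathcal Y$ of an $M$-element universe. Deciding whether they intersect, with error probability at most $1/3$, takes $\Omega(M)$ bits, even under the promise $|\mathcal X\cap\mathcal Y|\le1$ (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).

Both reductions use the peers $r,v$, the variables $\vec x,\vec y$ and the theories of Lemma 3 below, which force $\vec x=\vec y$. Only $T_r$ depends on $\mathcal X$, and only $T_v$ depends on $\mathcal Y$. Bob simulates $v$, and Alice simulates all the other peers. When a message is delivered to $v$, Alice passes it to Bob, who replies with the messages that $v$ sends in response. They can thus follow a run until it ends or exceeds $b$ bits, while exchanging $O(b+1)$ bits.

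Put $\Omega=\{0,1\}^\lambda$. For $\sigma\in\Omega$, let $[\vec x\ne\sigma]$ be the clause over $\vec x$ falsified only by $\sigma$. The query $q$ is a fresh private variable of $r$. Neither $q$ nor any original variable is a target.

### 5.1 Cost of the First Answer

**Theorem 5** *For every sound and complete algorithm, there is an instance with $2N+1$ added variables and exactly one answer on which it sends $\Omega(2^N/\sqrt N)$ bits before returning any non-tautological clause. The same bound holds for the budget of a randomized algorithm that, on each instance and with probability at least $2/3$, is sound and returns such a clause within the budget whenever an answer exists.*

Proof: The universe consists of the $M=\binom N{N/2}=\Theta(2^N/\sqrt N)$ subsets of $\Omega$ of size $N/2$. Give $r$ target variables $a_\sigma$ and give $v$ target variables $b_\sigma$, for $\sigma\in\Omega$. For $H\subseteq\Omega$, let $a_H$ be the term that makes $a_\sigma$ true for $\sigma\in H$ and false otherwise. Define $b_H$ likewise. Set
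$$T_r=\{\neg q\vee\neg a_H\vee[\vec x\ne\sigma]:H\in\mathcal X,\ \sigma\in H\},$$
$$T_v=\{\neg b_H\vee[\vec y\ne\sigma]:H\in\mathcal Y,\ \sigma\notin H\}.$$

Consider a full assignment $a_H\wedge b_{H'}$ of the targets. Peer $v$ excludes at most half of $\Omega$, so making $q$ false shows that (A3) holds. When $q$ is true, all of $\Omega$ is excluded iff $H\in\mathcal X$, $H'\in\mathcal Y$ and $H'\subseteq H$. Since these sets have the same size, this means $H=H'\in\mathcal X\cap\mathcal Y$.

A term satisfies (A1) iff all its full extensions do. So if $\mathcal X\cap\mathcal Y=\emptyset$, there is no non-tautological implicate over the targets. If $\mathcal X\cap\mathcal Y=\{H\}$, the only term satisfying (A1) is $a_H\wedge b_H$, and it is an answer.

Suppose that $b$ bits suffice on all instances of the second kind. Alice and Bob simulate the run up to that budget, and declare that their sets intersect iff a non-tautological clause has been returned. This solves disjointness, so $b=\Omega(M)$. □

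**Lemma 3** *There are peers $r\ne v$, distinct variables $x_1,\dots,x_\lambda\in V_r$, distinct variables $y_1,\dots,y_\lambda\in V_v$, and theories for the other peers with the following property: an assignment of $\vec x,\vec y$ extends to a model of these theories iff $\vec x=\vec y$. The variables $x_i$ and $y_i$ may coincide.*

Proof: Choose $r,v$ with $\kappa(r,v)=\lambda$. Consider the bipartite graph joining each peer to the variables of its vocabulary. Suppose that deleting a set $Z$ of variables separates $r$ from $v$, and let $X$ be the set of peers still reachable from $r$. Every variable counted by $f(X)$ lies in $Z$, so $|Z|\ge\lambda$.

By the max-flow min-cut theorem, with capacity one on variables and unbounded capacity elsewhere, there are $\lambda$ simple paths from $r$ to $v$, no two of which have a variable in common. Let $x_i$ and $y_i$ be the first and last variables of the $i$-th path. Give each intermediate peer of a path the two clauses that equate its neighbouring variables on that path. □

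Theorems 3(c) and 5 differ in their leading terms by a factor $O(n^2)$, independent of $\lambda$.

### 5.2 Cost of Counting

**Theorem 6** *Let $\lambda\ge2$. Every algorithm that computes the number of answers with probability at least $2/3$ sends $\Omega(3^N/N)$ bits on some instance with $8N+1$ added variables.*

Proof: The universe consists of the ordered partitions $p=(A,B,C)$ of $\Omega$ with $|A|=|B|=\lfloor N/3\rfloor\ge1$. By Stirling's formula, it has $\Theta(3^N/N)$ elements. We recover $|\mathcal X\cap\mathcal Y|$ from the numbers of answers of four instances.

**The instances.** For each $\sigma\in\Omega$, peer $r$ has four target variables: $a_\sigma$ and three *code variables* $g_{\sigma,1},g_{\sigma,2},g_{\sigma,3}$. For $p=(A,B,C)$, let $G_p$ contain, for each $\sigma$, the code variable naming the part in which $\sigma$ lies. Put $X_p=G_p\cup\{a_\sigma:\sigma\in A\}$.

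For a set $I$ of target variables, the rule "$I$ excludes $\sigma$" stands for the clause $\neg q\vee\bigvee_{z\in I}\neg z\vee[\vec x\ne\sigma]$. *Version 1* of $T_r$ has these rules:

- any two distinct code variables of the same $\sigma$, called a *conflict*, exclude every element of $\Omega$;
- for each $p=(A,B,C)\in\mathcal X$, the set $G_p$ excludes every element of $C$, and $G_p\cup\{a_\sigma\}$ excludes $\sigma$ for each $\sigma\in A$.

In *version 0*, in addition, $X_p$ excludes every element of $\Omega$, for each $p\in\mathcal X$.

The two versions of $T_v$ are defined in the same way from $\mathcal Y$, over $\vec y$, with their own code variables and variables $b_\sigma$. They use $B$ in place of $A$ and omit $\neg q$. Write $Y_p$ for the analogue of $X_p$.

**Their answers.** For sets $X,Y$ of target variables of $r$ and $v$, let $e(X)$ and $e'(Y)$ be the sets of elements excluded by subsets of $X$ and of $Y$. Target variables occur only negatively in the theory, so negative literals in a term do not affect satisfiability. The answers are therefore the pairs $(X,Y)$ that are minimal with
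$$e(X)\cup e'(Y)=\Omega$$
and that also satisfy $e'(Y)\ne\Omega$.

Let $n_{ij}$ be the number of answers when $r$ uses version $i$ and $v$ uses version $j$. We claim that
$$n_{11}-n_{10}-n_{01}+n_{00}=|\mathcal X\cap\mathcal Y|.\tag{1}$$

Call $X$ *full* if it contains $X_p$ for some $p\in\mathcal X$, and similarly for $Y$. If $X$ is not full, the two versions of $e$ agree on all subsets of $X$. Whether $(X,Y)$ is an answer then does not depend on $i$, so the pair contributes zero to the left side of (1). The same holds if $Y$ is not full.

If both are full, the pair is not minimal when either peer uses version 0, because that peer's set alone excludes $\Omega$ and the other set is nonempty. The left side of (1) thus counts the answers of instance $(1,1)$ in which both sets are full.

Let $(X,Y)$ be such an answer. Neither set contains a conflict, since the other would then be redundant. Hence the code variables of $X$ are exactly $G_p$ for some $p=(A,B,C)\in\mathcal X$, and $e(X)=A\cup C=e(X_p)$. Minimality gives $X=X_p$. Likewise $Y=Y_{p'}$ for some $p'=(A',B',C')\in\mathcal Y$, and $e'(Y)=B'\cup C'$.

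For $\sigma\in A$, deleting $a_\sigma$ removes only $\sigma$ from $e(X)$. Minimality requires $\sigma\notin e'(Y)$, so $A\subseteq A'$. Symmetrically, $B'\subseteq B$. The sizes are equal, so $p=p'$.

Conversely, let $p\in\mathcal X\cap\mathcal Y$. The pair $(X_p,Y_p)$ excludes all of $\Omega$, and $e'(Y_p)\ne\Omega$. Deleting $a_\sigma$ or $b_\sigma$ frees $\sigma$. Deleting a code variable of $r$ frees $A$, and deleting one of $v$ frees $B$. The pair is therefore an answer, which proves (1).

Alice and Bob run each of the four instances a constant number of times and take the most frequent result. By (1), this solves disjointness with error at most $1/3$. □

## 6. Related Work

### 6.1 Related Work on Distributed Reasoning

The problem and the path condition are due to Adjiman et al. (2006). Partition-based reasoning (Amir & McIlraith, 2005) passes consequences along a tree whose link vocabularies are enlarged to account for cycles. Our sets $S_u$ play the same role. Inoue et al. (2011) give two complete algorithms for distributed consequence finding, one of which extends that approach. Bourgne et al. (2012) give a complete asynchronous algorithm for the consequences of an observation in first-order theories, with a post-processing step because some of its outputs are not new. Our setting is only propositional. In it, we obtain an exact output, a bound on the traffic between answers, and nearly matching lower bounds.

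Reductions from two-party problems to arbitrary topologies are well established (Chattopadhyay, Radhakrishnan, & Rudra, 2014). Langberg, Li, Mani Jayaraman, and Rudra (2019) use them to bound the rounds needed for conjunctive and aggregate queries. Such queries correspond to a single upward pass of Proposition 1. Consequence finding also ranges over all terms, and this accounts for the second exponential in our bounds.

### 6.2 Related Work on Enumeration and Structural Methods

Two-pass propagation comes from acyclic joins and junction trees (Yannakakis, 1981; Shafer & Shenoy, 1990). Tables indexed by sets of interface assignments are used for quantified formulas and projection (Chen, 2004; Capelli & Mengel, 2019).

The closest precursor of Algorithm 2 is the method of de Colnet and Marquis (2022) for the prime implicants of decision-DNNF circuits. They restrict the known solutions to subcircuits, find a place where one is missing, and extend it. We borrow that plan. The contexts of Lemma 1 make it work with overlapping vocabularies, non-target variables and the properness condition.

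Abduction is known to be tractable for bounded treewidth (Gottlob, Pichler, & Wei, 2010), and general results on monadic second-order logic give enumeration algorithms for each fixed treewidth (Bagan, 2006). The point of Corollary 1 is its dependence on $k$. Lampis, Mengel, and Mitsou (2018) obtain a doubly exponential dependence for basic abduction problems, with matching ETH bounds. For their decision problems on subset-minimal explanations, they obtain a triply exponential one and ask whether it can be lowered. Corollary 1 gives a doubly exponential dependence even for counting and listing minimal explanations, with a polynomial rather than linear factor in the input size.

## 7. Conclusion

Sound and complete consequence finding is possible exactly when the component of the queried peer is closed. On every connected network, the answers can be listed without redundancy. The worst-case traffic needed to reach the next answer is $2^{2^\lambda}$ bits, and the traffic needed to count the answers is $3^{2^\lambda}$ bits. Both statements hold up to factors polynomial in $2^\lambda$ and in the numbers of peers and variables, when peers may have $O(2^\lambda)$ additional private variables.

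These results have limits. Unlike DeCA, our set-up shows all the vocabularies to one peer. A tree of minimum width may give one peer many children and much of the computation. The upper bounds are useful when $\lambda$ is small, and small theories can always be sent in full instead.

A factor $N^{3/2}$, and a factor polynomial in $n$, remain between our bounds for listing. It would also be useful to maintain the overlay tree and its summaries as peers join and leave.
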